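# Mixing Times under Partial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness monitors for partially observed Markov chains (POMCs) assume that the hidden chain is aperiodic and that its mixing time has a known bound. A monitor sees only observations, so the bound may come from any POMC that generates the same observed process. We ask how small it can be made, and call the optimum the *intrinsic mixing time*. For a finite POMC, we prove that it is finite exactly when the observations are mixing, which is decidable in polynomial time. Its value, however, is not controlled by how fast the observations mix. There are 12-state POMCs whose past and future become independent when a single observation is skipped, but whose intrinsic mixing times are arbitrarily large. The obstruction is a Bell inequality that can be written in the monitors' own specification language. Moreover, for every $T\ge2$ it is undecidable whether the intrinsic mixing time is at most $2$ or greater than $T$, even for a fixed number of states. It follows that some finite POMCs have fast equivalent models only with infinitely many states.

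## 1 Introduction

A runtime monitor for algorithmic fairness watches one execution of a decision-maker and maintains a confidence interval for its bias. Henzinger, Kueffner, and Mallik [1] constructed such monitors for partially observed Markov chains (POMCs), with properties written as bounded specification expressions (BSEs). Their monitors need the hidden chain to be aperiodic, and they take a bound on its mixing time as a parameter. The number of observations needed for a given accuracy is proportional to this bound. In their lending experiment, it runs into the billions.

Both requirements concern hidden states. Yet the value of a BSE and the distribution of the monitor's output depend only on the law of the observations. The monitor is therefore sound as soon as *some* POMC with this law meets the requirements. We study the least mixing time among all such POMCs, finite or countably infinite, and call it the *intrinsic mixing time*. Our question is the following: if a system appears to mix quickly, does it have a model that does?

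For aperiodicity, the answer is yes. Every finite POMC with mixing observations is equivalent to a finite aperiodic one (Thm. 1).

For the speed of mixing, the answer is no. We describe a 12-state bank whose observations are 1-dependent, while every equivalent POMC needs more than $T$ steps to mix, for $T$ as large as we like (Thm. 2). The lower bound survives approximation, and a single BSE witnesses it.

Our main result is that the intrinsic mixing time cannot be computed from a complete description of the system, not even approximately (Thm. 3). We encode a probabilistic automaton in a finite POMC. If the automaton's language is empty, an equivalent POMC mixes in two steps. Otherwise, a Bell inequality forces all equivalent POMCs to be slow.

All proofs are given in the appendices.

### 1.1 Related Work

The monitors of [1] rest on Paulin's concentration inequality [3], and their time-uniform extension [2] keeps both requirements. Mixing times of fully observed chains can be estimated from a trajectory [4]. They can also be replaced by function-specific [5] or averaged [6] variants. These works keep the chain fixed. Fastest-mixing chains [7] and liftings [8] change the chain, but do not preserve the law of its paths.

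Realization theory studies equivalent hidden Markov models, mostly with regard to existence and size [9, 10]. Vidyasagar's treatment of mixing processes [10] allows periodic chains subject to a consistency condition. Thm. 1 shows that periodic chains are never needed.

The closest negative results are qualitative. Berbee and Bradley [11] gave a countably valued process with a strong mixing property that is not a function of any Harris chain. Burton, Goulet, and Meester [12] gave a 1-dependent hidden Markov process that is not a block factor of an i.i.d. sequence. Neither bounds the mixing times of the models of a process that has a finite model. Kiefer [13] proved that comparing the total variation distance of two hidden Markov models with a threshold is undecidable, but that distance can be approximated. To our knowledge, minimizing the mixing time over equivalent models has not been studied.

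Our lower bounds borrow from quantum information, although all our systems are classical. The bank implements a Popescu–Rohrlich box [15]. Lem. 1 is the CHSH inequality [14], with independence in place of freely chosen inputs as in [16, 17]. Bravyi, Gosset, and König [18] used Bell inequalities in a related way against shallow circuits. The tetrahedron in Sec. 4.3 and its threshold $-1/3$ come from the Fujiwara–Algoet conditions for qubit channels [19].

## 2 Preliminaries

### 2.1 Notation

Distributions are row vectors, $e_q$ is the point mass at $q$, and $\mathbf 1$ is the all-ones column. For matrices, $\|A\|=\sup_q\sum_r|A_{qr}|$. The total variation distance is $\|\mu-\nu\|_{\mathrm{TV}}=\frac12\|\mu-\nu\|_1$. We write $W_{i..j}$ for $W_i\ldots W_j$, and $\oplus$ for addition modulo 2.

### 2.2 Partially Observed Markov Chains

A POMC $\mathcal M=(Q,M,\pi,\Sigma,\ell)$ has a finite or countable state set $Q$, a transition matrix $M$, and a labeling $\ell\colon Q\to\Sigma$ into a finite alphabet. As in [1], it is irreducible, positively recurrent, and started in its stationary distribution $\pi$. We index the states $X_t$ and observations $W_t=\ell(X_t)$ by $t\in\mathbb Z$. The *mixing time* is
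$$\tau(\mathcal M)=\min\{m\ge1: d(m)\le 1/4\},\qquad d(m)=\sup_q\|e_qM^m-\pi\|_{\mathrm{TV}},$$
with $\min\emptyset=\infty$. We use two standard facts (see, e.g., [21]).

- **(F1)** If $\tau(\mathcal M)\le T$, then $d(jT)\le2^{-j}$.
- **(F2)** If a stochastic matrix satisfies $e_qM^m\ge\varepsilon\nu$ for some $\varepsilon>0$, some distribution $\nu$, and all $q$, then it has a unique closed communicating class. This class is positively recurrent and aperiodic, and $d(m)\le1-\varepsilon$.

Whenever we invoke (F2), we restrict the chain to that class.

The observations are *mixing* if, for all words $u,v$,
$$\mathbb P(W_{1..|u|}=u,\ W_{t+1..t+|v|}=v)\to\mathbb P(u)\,\mathbb P(v)\quad\text{as }t\to\infty.$$
They are *1-dependent* if $(W_t)_{t<0}$ and $(W_t)_{t>0}$ are independent.

Two POMCs are *equivalent* if their observations have the same law. Models with $k$ and $k'$ states, with arbitrary initial distributions, generate the same law if they agree on words of length at most $k+k'$. For rational probabilities, this can be checked in polynomial time [22].

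### 2.3 Bounded Specification Expressions

An *atom* of arity $n$ is a function $f\colon\Sigma^n\to\mathbb R$, and its value is $\mathbb E f(W_{1..n})$. In particular, the probability $P(E)$ of an event on a finite window is the value of an atom. A *quantitative BSE* is an arithmetic expression in atoms and constants. A *qualitative BSE* is a Boolean combination of inequalities between quantitative ones [1].

## 3 The Intrinsic Mixing Time

### 3.1 Role of the Hidden Model

**Definition 1.** The *intrinsic mixing time* of $\mathcal M$ is
$$\tau^*(\mathcal M)=\min\{\tau(\mathcal N):\mathcal N\text{ is a POMC equivalent to }\mathcal M\}.$$

If $\mathcal M$ is fully observed, then $\tau^*=\tau$. Indeed, for any equivalent model, each row of $M^m$ is obtained from that model's $m$-step distributions by averaging and applying the labeling. Neither operation increases the distance to stationarity. Under partial observation, a change of model can help.

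**Example 1 (Hypercube).** An experiment in [1] observes one coordinate of the lazy walk on $\{0,1\}^n$, which mixes in $\Theta(n\log n)$ steps. That coordinate is itself a two-state chain with flip probability $1/(2n)$. Hence $\tau^*\le n$.

The next example appears to leave much more room for improvement.

**Example 2 (Parity bank).** Fix a positive integer $T$ and let $p=1/(100T)$. Loan applicants arrive independently. Each belongs to the majority group $*$ with probability $1-p$, and to each of the minority groups $0$ and $1$ with probability $p/2$. We observe the group $g_t$ and the decision $b_t\in\{0,1\}$. The bank tosses a fair coin for each majority applicant. It decides on minority applicants so that, for consecutive minority arrivals at times $i<j$,
$$b_{i+1}\oplus\dots\oplus b_j=g_ig_j.\tag{1}$$

The bank only needs a memory $(x,s)$, consisting of the last minority group and the parity of the decisions since. A minority applicant $g$ receives the decision $s\oplus xg$, and the memory becomes $(g,0)$. Taking the current observation and the updated memory as the state gives a POMC $\mathcal B_T$. It has eight majority states and four minority states.

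The bit $x$ changes rarely, so $\mathcal B_T$ mixes slowly. But an observer who misses one majority decision loses the parity, and then $x$ is useless for prediction.

### 3.2 Problem Statement

**Problem 1.** Which finite POMCs have a finite intrinsic mixing time?

**Problem 2.** Is the intrinsic mixing time bounded in terms of the mixing rate of the observations and the number of states?

**Problem 3.** Can the intrinsic mixing time of a given finite POMC be computed or approximated?

## 4 Construction of Fast Models, and Its Limits

### 4.1 Removing Periodicity

Let $\mathcal M$ be finite with period $D$ and cyclic classes $C_0,\dots,C_{D-1}$, so that transitions lead from $C_i$ to $C_{i+1}$, with indices modulo $D$. Let $\pi_i=\pi(\cdot\mid C_i)$.

**Theorem 1 (Solution of Prob. 1).** *For a POMC $\mathcal M$ with $k$ states, the following are equivalent.*

1. *$\tau^*(\mathcal M)<\infty$.*
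2. *The observations are mixing.*
3. *The initial distributions $\pi_0,\dots,\pi_{D-1}$ all generate the same law of observations.*
4. *$\mathcal M$ is equivalent to an aperiodic POMC with at most $k2^k$ states.*

*For rational transition probabilities, these conditions are decidable in polynomial time.*

The difficulty is that the chain cannot simply jump to another cyclic class, because its state may hold information about earlier observations. We find a word after which, with small probability, a jump can be made without any visible effect.

### 4.2 A Bell Inequality for Fast Models

Fix $1\le m<n$. Let $U,A,B,V$ be $\{0,1\}$-valued functions of
$$W_{-n+1..-m},\qquad W_{-n+1..0},\qquad W_{1..n},\qquad W_{m+1..n},$$
respectively, and define
$$\Delta=\min_{u,v\in\{0,1\}}P(U=u)\,P(V=v)-P(A\oplus B\ne UV).$$

**Lemma 1.** *Every POMC satisfies $\Delta\le2d(m)$.*

The statement $\Delta\le1/16$ is a disjunction of four inequalities, and hence a qualitative BSE. For $m=5T$, it holds in every POMC with mixing time at most $T$. With suitable $U,A,B,V$, the parity bank violates it.

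**Theorem 2 (Solution of Prob. 2).** *The 12-state POMC $\mathcal B_T$ has 1-dependent observations, and*
$$T<\tau^*(\mathcal B_T)\le\tau(\mathcal B_T)\le140\,T.$$
*Moreover, in any POMC with mixing time at most $T$, the law of $1010\,T$ consecutive observations is at total variation distance more than $1/48$ from that in $\mathcal B_T$.*

### 4.3 Undecidability

For a probabilistic finite automaton $\mathcal A$ over an alphabet $\Gamma$, let $\mathrm{acc}(w)$ be the probability that it accepts $w\in\Gamma^*$. Call $\mathcal A$ *empty* if $\mathrm{acc}(w)\le1/7$ for all $w$. Rote [20, Thm. 1(a)] proved that emptiness is undecidable for automata with 7 states, 4 letters, and rational transition and initial probabilities.

Given such an automaton and a positive integer $T$, we construct a POMC $\mathcal G_{\mathcal A,T}$. Let
$$H=\{h\in\{\pm1\}^3:h_1h_2h_3=1\}.$$
This is a group under coordinatewise multiplication, and its elements form a tetrahedron in the cube $\{\pm1\}^3$.

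The memory consists of a vertex $c\in\{\pm1\}^3$ and a state $s$ of $\mathcal A$. Each step draws an *input* $\xi\in\{*,\#,1,2,3\}\cup\Gamma$ and an independent uniform *mask* $h\in H$. With $p=1/(100T)$, the input $*$ has probability $1-p$, and the other eight inputs have probability $p/8$ each. The step then proceeds as follows.

1. If $\xi\in\Gamma$, then $s$ makes the random transition of $\mathcal A$ on $\xi$.
2. If $\xi=\#$, then $c$ is multiplied by a random sign. Its mean is $-1$ if $s$ is accepting, and $-2/9$ otherwise.
3. If $\xi\in\{1,2,3\}$, which we call a *query*, then the *answer* $b=c_\xi$ is output and $c$ is reset to $(1,1,1)$.
4. If $\xi\notin\Gamma$, then $s$ is redrawn from the initial distribution of $\mathcal A$.
5. Finally, $c$ is replaced by $ch$.

The observation consists of $\xi$, $h$, and the answer if there is one. The state consists of the observation and the updated memory. There are 48 observations, and hence at most $48\cdot8\cdot7=2688$ states. After the inputs $1,*$, the law of the state does not depend on the starting state, so (F2) applies.

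**Theorem 3 (Solution of Prob. 3).** *The POMC $\mathcal G_{\mathcal A,T}$ has 1-dependent observations, and*
$$\tau^*(\mathcal G_{\mathcal A,T})\le2\ \text{ if }\mathcal A\text{ is empty},\qquad \tau^*(\mathcal G_{\mathcal A,T})>T\ \text{ otherwise}.$$
*Hence, for each $T\ge2$, no algorithm distinguishes $\tau^*\le2$ from $\tau^*>T$. This holds even for aperiodic POMCs with rational probabilities, 1-dependent observations, and at most 2688 states.*

The masks randomize $c$ within $H$ or within $-H$, so the only slow variable is which of the two tetrahedra contains $c$. When $\#$ follows a maximal run $w$ of letters from $\Gamma$, the sign in Step 2 has mean
$$\kappa(w)=-\frac{2+7\,\mathrm{acc}(w)}9.$$
Its effect can be imitated inside $H$ if $\kappa(w)\ge-1/3$, that is, if $\mathrm{acc}(w)\le1/7$. For the converse, the offending word may be arbitrarily unlikely, so an additive error as in Lem. 1 would be too large. We instead condition on long runs of $*$, which makes the error vanish.

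**Corollary 1.** *For no function $F\colon\mathbb N\to\mathbb N$ is there an algorithm that, given a finite aperiodic POMC with rational probabilities, returns an integer between $\tau^*$ and $F(\tau^*)$.*

**Corollary 2.** *For every $T\ge2$, there is a finite POMC with $\tau^*\le2$ such that every finite equivalent POMC has mixing time greater than $T$.*

## 5 Consequences for Monitoring

**The cost of a hidden-state assumption.** Consider an atom $f\colon\Sigma^n\to[0,1]$ and 1-dependent observations. The sliding windows split into $n+1$ families, each consisting of independent windows. By Janson's form of Hoeffding's inequality [24, Thm. 2.1], the window average after $t$ observations is within
$$\sqrt{\frac{(n+1)\ln(2/\delta)}{2(t-n+1)}}$$
of the value of $f$, with probability at least $1-\delta$. For $\mathcal B_T$, this radius does not depend on $T$.

For fixed $f$ and $\delta$, the radius in [1] has order $\sqrt{\tau_{\mathrm{mix}}/t}$, where $\tau_{\mathrm{mix}}$ is the supplied bound. By Thm. 2, that monitor needs $\Omega(T)$ times as many observations, whichever equivalent model supplies the bound.

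**Approximate models.** Call two POMCs *$\eta$-close* if their observations can be coupled with $\mathbb P(W_t\ne W'_t)\le\eta$ for all $t$. Tolerating this error gives mixing time of order $1/\eta$, and in general no better.

**Corollary 3.** *For $0<\eta<1$, every POMC with 1-dependent observations is $\eta$-close to a POMC with mixing time at most $\lceil(\ln4)/\eta\rceil$. If $\eta\le1/(50000\,T)$, then every POMC that is $\eta$-close to $\mathcal B_T$ has mixing time greater than $T$.*

## 6 Conclusion

The two assumptions behind POMC monitors behave differently under a change of model. For finite systems, periodicity that the observations do not reveal can always be removed. Slow mixing can be unavoidable even for 1-dependent observations, and whether it is avoidable is undecidable. This favors stating dependence assumptions directly on the observations when such information is available.

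We leave open whether the exponential size in Thm. 1 is necessary, and whether the least mixing time over *finite* equivalent models is computable. Our proof of Cor. 2 is nonconstructive, and an explicit example would be of interest.

## A Proof of Thm. 1

Let $M_a$ be $M$ with the columns of all states not labeled $a$ set to zero, and let $M_w=M_{w_1}\cdots M_{w_n}$. If $X_0$ has law $z$, then $W_1W_2\ldots$ begins with $w$ with probability $\mu_z(w)=zM_w\mathbf 1$. We abbreviate $\mu_{e_q}$ to $\mu_q$.

The implications $4\Rightarrow1\Rightarrow2$ follow from the convergence theorem for finite chains and (F1). For $2\Rightarrow3$, let $t\to\infty$ through multiples of $D$. The probability of seeing $u$ at both positions $1$ and $t+1$ tends to $\frac1D\sum_i\mu_{\pi_i}(u)^2$. By mixing, this equals $(\frac1D\sum_i\mu_{\pi_i}(u))^2$, so all $\mu_{\pi_i}(u)$ coincide.

Condition 3 is decidable in polynomial time by computing $\pi$ and the cyclic classes and applying [22]. It remains to prove $3\Rightarrow4$, and we may assume $D\ge2$.

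**Step 1: Two indistinguishable distributions.** This step is an elementary form of merging of opinions [23]. Fix $q\in C_0$. Since $\pi_0(q)\mu_q\le\mu_{\pi_0}=\mu_{\pi_1}$, the number
$$c=\sup\{\mu_q(w)/\mu_{\pi_1}(w): |w|\ge1,\ \mu_{\pi_1}(w)>0\}$$
is positive and finite, and $\mu_q(w)\le c\,\mu_{\pi_1}(w)$ for all nonempty $w$. Choose nonempty words $w^{(j)}$ with positive ratios $c_j\to c$, and define the distributions
$$z_j=\frac{e_qM_{w^{(j)}}}{\mu_q(w^{(j)})},\qquad z'_j=\frac{\pi_1M_{w^{(j)}}}{\mu_{\pi_1}(w^{(j)})}.$$
For every word $u$,
$$\mu_{z_j}(u)=\frac{\mu_q(w^{(j)}u)}{\mu_q(w^{(j)})}\le\frac c{c_j}\,\mu_{z'_j}(u).$$

Pass to a subsequence on which $z_j\to z$, $z'_j\to z'$, and all $z_j$ have the same support $S\subseteq C_i$. Then $z$ is supported within $S$, and $z'$ within $C_{i+1}$. In the limit, $\mu_z\le\mu_{z'}$. Both sum to one over the words of each length, so
$$\mu_z=\mu_{z'}.\tag{2}$$

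Let $w=w_1\ldots w_n$ be a shortest nonempty word such that $e_qM_w$ has support $S$. Its nonempty prefixes give distinct nonempty supports, since otherwise a segment could be cut out. Thus $n\le2^k-1$. Choose $\varepsilon>0$ such that
$$\gamma(r):=\frac{\varepsilon z(r)}{(e_qM_w)(r)}\le1\qquad\text{for all }r\in S.$$

**Step 2: The new chain.** Its states are pairs $(r,j)$ with $r\in Q$ and a counter $0\le j\le n$, labeled by $\ell(r)$. The successor $(r',j')$ is drawn as follows.

- If $j=0$, draw $r'\sim e_rM$. If $r=q$ and $\ell(r')=w_1$, set $j'=1$ with probability $1/2$. In all other cases, set $j'=0$.
- If $0<j<n$, draw $r'\sim e_rM$. Set $j'=j+1$ if $\ell(r')=w_{j+1}$, and $j'=0$ otherwise.
- If $j=n$, set $j'=0$. With probability $\gamma(r)$, make a *jump* by drawing $r'\sim z'M$. Otherwise draw $r'\sim e_rM$.

Keep only the states reachable from $(q,0)$. There are at most $k2^k$, and those with counter $n$ are exactly $S\times\{n\}$. The set $Q\times\{0\}$ contains a copy of the transition graph of $M$, and every state leads to it. So the new chain is irreducible, and its period divides $D$.

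An ordinary step advances the cyclic class of $r$ by one, and a jump advances it by two. There is a closed walk with exactly one jump, and its length is $-1$ modulo $D$. Hence the period is one.

**Step 3: Equivalence.** Let $\nu_r$ be the law of the subsequent observations from $(r,0)$. We show $\nu_r(u)=\mu_r(u)$ for all $r$, by induction on $|u|$. The empty word is trivial.

Consider the first positive time at which the counter is zero. By the induction hypothesis, $\nu_r(u)$ is unchanged if we continue from this time with the original chain. The resulting process differs from the original chain only through a possible jump at step $n+1$, which requires $r=q$.

The probability of making this jump from $(r'',n)$ is $\frac12(e_qM_w)(r'')\gamma(r'')=\frac\varepsilon2z(r'')$. So, given a jump, the first $n$ observations are $w$ and the state at time $n$ has law $z$. The original chain would continue with law $\mu_z$, and the modified one continues with law $\mu_{z'}$. These agree by (2), which completes the induction.

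Started from $\pi$ on $Q\times\{0\}$, the new chain therefore generates the shift-invariant law $\mu_\pi$. Its state distribution converges to its stationary distribution, which consequently generates $\mu_\pi$ as well. ∎

## B Proof of Claims in Sec. 4.2

**Proof of Lem. 1.** Fix a state $q$. Take independent bits $A_0,A_1,B_0,B_1$, where $A_u$ has the law of $A$ given $X_0=q,\ U=u$, and $B_v$ has the law of $B$ given $X_0=q,\ V=v$. If a condition has probability zero, choose the law arbitrarily. Let $r_q(u,v)=\mathbb P(A_u\oplus B_v\ne uv)$. The four equations $A_u\oplus B_v=uv$ sum to $0=1$, so
$$\sum_{u,v}r_q(u,v)\ge1.\tag{3}$$
Given $X_0$, the pairs $(U,A)$ and $(V,B)$ are independent. Hence $P(A\oplus B\ne UV)=\mathbb E\,r_{X_0}(U,V)$.

Since $U$ is determined by the states up to time $-m$, the law of $X_0$ given $U$ is within $d(m)$ of $\pi$. Since $V$ is determined by the states after time $m$, the law of $V$ given $(U,X_0)$ is within $d(m)$ of the law of $V$. So the law of $(U,X_0,V)$ is within $2d(m)$ of the product of its marginals.

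Under that product law, (3) shows that $r_{X_0}(U,V)$ has mean at least $\min_{u,v}P(U=u)P(V=v)$. As $0\le r_q\le1$, the lemma follows. ∎

**Proof of Thm. 2.**

*1-dependence.* The memory $(x,s)$ at time $0$ affects later observations only through the decision on the next minority applicant. If $s$ is uniform, that decision is a fair coin independent of all the other later observations. So their law does not depend on $x$.

Now condition on any value of $X_{-1}$. The memory at time $0$ is $(0,0)$ or $(1,0)$ with probability $p/2$ each. Otherwise it is $(x,s)$ with the previous $x$ and a uniform $s$. Thus the law of $(W_t)_{t>0}$ does not depend on $X_{-1}$, and the Markov property gives 1-dependence.

*Upper bound.* Run two copies with the same groups and coins. Their memories agree after the first minority applicant, and their states agree from the next step on. So $d(m)\le(1-p)^{m-1}$, and $d(140T)\le e^{-1.39}<1/4$.

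*Lower bound.* Put $m=5T$ and $n=505T$. Let $i$ be the last minority arrival in $[-n+1,-m]$, and $j$ the first in $[m+1,n]$. Define
$$U=g_i,\quad A=b_{i+1}\oplus\dots\oplus b_0,\qquad V=g_j,\quad B=b_1\oplus\dots\oplus b_j.$$
Set $U=A=0$ if $i$ does not exist, and $V=B=0$ if $j$ does not exist.

In $\mathcal B_T$, each of $i,j$ fails to exist with probability $\theta=(1-p)^{500T}\le e^{-5}<0.007$. Therefore, for all $u,v$,
$$P(U=u)P(V=v)\ge(1-\theta)^2/4>0.246.$$
If both exist and no minority applicant arrives in $[-m+1,m]$, then (1) gives $A\oplus B=UV$. Hence
$$P(A\oplus B\ne UV)\le2\theta+2mp<0.114,$$
and $\Delta>1/8$ in $\mathcal B_T$.

A POMC with mixing time at most $T$ has $\Delta\le1/16$, by Lem. 1 and (F1). Changing the law of $W_{-n+1..n}$ by $\varepsilon$ in total variation changes $\Delta$ by at most $3\varepsilon$. So the two laws are more than $1/48$ apart. In particular, the two POMCs are not equivalent. ∎

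## C Proof of Claims in Sec. 4.3

We first show that, in a fast model, the state in the middle of a long run of $*$ is almost unaffected by the inputs around the run, however unlikely those inputs are.

For input words $u,v$, let $E^L_u$ be the event that the inputs up to time $0$ end with $u\,*^L$. Let $F^L_v$ be the event that the inputs from time $1$ begin with $*^L\,v$.

**Lemma 2.** *Consider a POMC with mixing time at most $T$. Suppose the inputs $\xi_t$ are a fixed function of $W_t$ and are i.i.d., with $\mathbb P(\xi_t=*)=1-p$ for $p=1/(100T)$. Let $\rho^L_{u,v}$ be the law of $X_0$ given $E^L_u\cap F^L_v$. For any input words $u,v,u',v'$ of positive probability,*
$$\|\rho^L_{u,v}-\rho^L_{u',v'}\|_1\to0\quad\text{as }L\to\infty\text{ through multiples of }10T.$$

**Proof.** Put $\lambda=1-p$ and $m=5T$. Let $K$ be the transition matrix $M$ with the columns of all states whose input is not $*$ set to zero. Define the rank-one matrix $R=K^m\mathbf 1\pi$. Then
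$$K^{2m}-R=K^m(M^m-\mathbf 1\pi)-K^m(M^m-K^m).$$
The first product has norm at most $2d(m)$. The second is nonnegative, and its vector of row sums is $K^mg$, where $g=\mathbf 1-K^m\mathbf 1$. Since $0\le g\le1$ and $\pi g=1-\lambda^m\le mp$, we have $K^mg\le M^mg\le mp+d(m)$ entrywise. By (F1),
$$\|K^{2m}-R\|\le3d(m)+mp\le\tfrac3{32}+\tfrac1{20}<\tfrac15.\tag{4}$$

Define a row vector and a column vector by
$$\alpha_u^L(q)=\mathbb P(X_0=q\mid E^L_u),\qquad\beta_v^L(q)=\frac{\mathbb P(F^L_v\mid X_0=q)}{\mathbb P(F^L_v)}.$$
The events $E^L_u$ and $F^L_v$ are independent, and they are also independent given $X_0$. Thus $\rho^L_{u,v}(q)=\alpha^L_u(q)\beta^L_v(q)$. Stationarity and the independence of the inputs give
$$\alpha_u^{L+1}=\lambda^{-1}\alpha_u^LK,\qquad\beta_v^{L+1}=\lambda^{-1}K\beta_v^L,\qquad\alpha_u^LK^m\mathbf 1=\lambda^m,\qquad\pi\beta_v^L=1.$$

The last two identities imply $(\alpha^L_u-\alpha^L_{u'})R=0$ and $R(\beta^L_v-\beta^L_{v'})=0$ for every $L$. On these differences, $K^{2m}$ therefore acts as $K^{2m}-R$. For $L=2mj$, iterating (4) yields
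$$\|\alpha^L_u-\alpha^L_{u'}\|_1=O(5^{-j}\lambda^{-L}),\qquad\|\beta^L_v-\beta^L_{v'}\|_\infty=O(5^{-j}\lambda^{-L}),$$
with constants independent of $j$. Also $\|\beta^L_v\|_\infty\le1/\mathbb P(F^L_v)=O(\lambda^{-L})$. Consequently,
$$\|\rho^L_{u,v}-\rho^L_{u',v'}\|_1\le\|\alpha^L_u-\alpha^L_{u'}\|_1\|\beta^L_v\|_\infty+\|\beta^L_v-\beta^L_{v'}\|_\infty=O\big((5\lambda^{4m})^{-j}\big).$$
This tends to zero, because $\lambda^{4m}\ge1-4mp=4/5$. ∎

**Proof of Thm. 3.**

*The observed law.* The pairs $(\xi_t,h_t)$ are i.i.d. By Step 4, distinct occurrences of $\#$ use independent runs of $\mathcal A$. So, given all inputs and masks, the answers are independent signs. If $i<j$ are consecutive query times, the conditional mean of $b_j$ is
$$\prod_{t=i}^{j-1}(h_t)_{\xi_j}\ \cdot\prod_{i<t<j,\ \xi_t=\#}\kappa(w^{(t)}),\tag{5}$$
where $w^{(t)}$ is the maximal, possibly empty, run of letters from $\Gamma$ ending at time $t-1$. This determines the law of the observations.

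*1-dependence.* Let $j$ be the first positive query time. Given all inputs and masks, answers before time $0$ have means determined by the inputs and masks before $0$. Answers after time $j$ have means determined by those after $0$. The mask $h_0$ enters only the mean of $b_j$, through the uniform sign $(h_0)_{\xi_j}$. Averaging over $h_0$ thus makes $b_j$ a fair sign, independent of everything else observed at nonzero times. Hence $(W_t)_{t<0}$ and $(W_t)_{t>0}$ are independent.

*The empty case.* Here $-1/3\le\kappa(w)\le-2/9$ for every $w$. We build a countable POMC with memory $(c,w)\in H\times\Gamma^*$. Inputs, masks, and Steps 3 and 5 are unchanged. Step 1 now appends $\xi$ to $w$, and Step 4 erases $w$. Step 2 multiplies $c$ by a random element of $H$, which equals

- $(1,1,1)$ with probability $(1+3\kappa(w))/4$, and
- each of the other three elements with probability $(1-\kappa(w))/4$.

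These probabilities are nonnegative, and every coordinate of the random element has mean $\kappa(w)$. A query reads only one coordinate before resetting $c$. So the answers are again conditionally independent with means (5), and the two POMCs are equivalent.

Start the new chain in any state, with memory $(c,w)$, and suppose the next two inputs are $*$. The resulting observation is $(*,h_2)$, and the memory consists of $ch_1h_2$ and the empty word. The pair $(h_2,ch_1h_2)$ is uniform on $H^2$, whatever $c$ is. By (F2), $d(2)\le1-(1-p)^2<1/4$.

*The nonempty case.* Fix $w$ with $\kappa(w)<-1/3$, and suppose that some equivalent POMC has mixing time at most $T$. We work in that POMC. Consider the input words $u_0=1$ and $u_1=1\,w\,\#$, and the one-letter words $y\in\{1,2,3\}$.

On $E^L_{u_x}$, let $A\in H$ be the product of the masks from the time of the leading query of $u_x$ through time $0$. On $F^L_y$, let $B=b_{L+1}\prod_{t=1}^L(h_t)_y$. By (5),
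$$\mathbb E[A_yB\mid E^L_{u_x}\cap F^L_y]=\begin{cases}1&\text{if }x=0,\\ \kappa(w)&\text{if }x=1.\end{cases}\tag{6}$$
Define
$$\bar A^x(q)=\mathbb E[A\mid X_0=q,\ E^L_{u_x}]\in\mathrm{conv}(H),\qquad\bar B_y(q)=\mathbb E[B\mid X_0=q,\ F^L_y]\in[-1,1],$$
with arbitrary values in these sets when a condition has probability zero. Past and future are independent given $X_0$, so the left side of (6) equals $\sum_q\rho^L_{u_x,y}(q)\,\bar A^x_y(q)\,\bar B_y(q)$.

Let $L\to\infty$ through multiples of $10T$. By Lem. 2, we may replace all six distributions $\rho^L_{u_x,y}$ by one of them, say $\rho^L$, with error $o(1)$. Subtracting the two cases of (6) and summing over $y$ gives
$$3-3\kappa(w)=\sum_q\rho^L(q)\sum_{y=1}^3\big(\bar A^0_y(q)-\bar A^1_y(q)\big)\bar B_y(q)+o(1).$$
Two elements of $H$ differ in at most two coordinates, so $\mathrm{conv}(H)$ has $\ell_1$-diameter $4$. The inner sum is therefore at most $4$. It follows that $\kappa(w)\ge-1/3$, a contradiction.

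Finally, $\mathcal G_{\mathcal A,T}$ is aperiodic by (F2), has rational probabilities, and is computable from $\mathcal A$ and $T$. Undecidability follows from Rote's theorem. ∎

**Proof of Cor. 1.** Take $T=\max\{2,F(1),F(2)\}$. On $\mathcal G_{\mathcal A,T}$, such an algorithm would return at most $T$ exactly when $\mathcal A$ is empty. ∎

**Proof of Cor. 2.** Suppose the claim fails for some $T$. By Thm. 3, $\mathcal A$ is then empty exactly when $\mathcal G_{\mathcal A,T}$ has a finite equivalent POMC with $d(T)\le1/4$.

Fix a number of states, a labeling, and a strongly connected transition graph. The existence of such a POMC with these data is a first-order statement over the reals. Indeed, stochasticity, stationarity, $d(T)\le1/4$, and agreement on the finitely many words needed for equivalence are all semialgebraic conditions with rational coefficients. The statement is decidable by Tarski's theorem.

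Enumerating these data makes emptiness semidecidable. Nonemptiness is semidecidable by enumerating words. So emptiness would be decidable, a contradiction. ∎

## D Proof of Cor. 3

Mark each time independently with probability $\eta$, and overwrite the observations at marked times with a fixed letter. This changes each observation with probability at most $\eta$. By 1-dependence, given the marks, the stretches between them are independent, each with the original stationary law for its length.

The modified process is therefore generated by a POMC whose state is the word observed since the last mark. From $w$, it moves to the empty word with probability $\eta$, and to $wa$ with probability $(1-\eta)\mathbb P(wa)/\mathbb P(w)$. A nonempty word is labeled by its last letter, and the empty word by the fixed letter. Coupling the marks gives $d(m)\le(1-\eta)^m\le e^{-\eta m}$, which proves the first claim.

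For the second claim, $\eta$-closeness bounds the total variation distance on $1010\,T$ consecutive observations by $1010\,T\eta\le0.0202<1/48$. Thm. 2 then applies. ∎
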